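\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Rout}{\mathcal R}
\newcommand{\Quant}{\mathcal Q}
\newcommand{\Cut}{\mathcal C}
\newcommand{\PP}{\mathcal P}
\newcommand{\UU}{\mathcal U}
\newcommand{\Pb}{\overline{\Phi}}

\begin{document}

\title{\Large\textbf{The Limits of Free Classical Communication\\ in Quantum Network Coding}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Free classical communication lets a quantum network simulate classical network codes and reverse its edges. This paper asks when it removes every obstacle to the quantum $k$-pair problem other than the undirected cuts, and what other free resource would. Edges are noiseless, and the upper bounds apply to arbitrary protocols with finitely many rounds and vanishing error. It is proved that the cut bound is attainable on all networks with a given demand graph if and only if that graph is $K_4$, $C_5$ or a union of two stars. In particular, the bound can fail for three pairs. With many pairs the capacity can be arbitrarily close to half of the cut bound. For every network with at most five terminal nodes, the capacity region is shown to equal the routing region. In contrast, the cut bound is attained on every network, by perfect protocols, if all operations that are separable across every bipartition of the nodes are free.
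\end{abstract}

\section{Introduction}

\subsection{Background}

In the $k$-pair problem, $k$ sources want to reach their respective targets through a common network. Coding at the nodes can help with classical messages~\cite{ACLY}, but the standard code for the butterfly network has no unassisted quantum counterpart~\cite{HINRY,LOW}. Kobayashi, Le~Gall, Nishimura and R\"otteler~\cite{KLNR09} showed that free classical communication repairs this. Every linear code over a finite ring becomes a perfect quantum protocol, in which the nodes measure their spare registers and announce the outcomes. They later extended the simulation to nonlinear codes~\cite{KLNR11}. The same resource allows a qubit to be teleported against the direction of an edge.

One obstacle certainly remains. If the nodes are split into two groups, the total rate of the pairs that are split cannot exceed the number of edges between the groups. This is the \emph{cut bound}. For two pairs it is the whole answer~\cite{LOW}. For many pairs, routing with teleportation can fall short of it by a factor of order $\log k$. On some networks classical coding, and therefore quantum coding, recovers this entire factor~\cite{LogGap}.

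Classical communication was chosen in Ref.~\cite{KLNR09} because it is a mild resource. This suggests two questions. For which patterns of demands is this mild resource enough to reach the cut bound? When it is not enough, can some other resource that creates no entanglement across any cut close the gap?

\subsection{Main results}

Announcing a measurement outcome is free, but the measurement uses up entanglement. Our upper bounds come from recording which node causes each loss. Call the \emph{surplus} of a set of nodes the number of edges leaving it, in either direction, minus the total rate of the pairs that it splits. The cut bound says that every surplus is nonnegative. The first result (Theorem~\ref{thm:cover}) says that a surplus cannot be too large either. If both sides of a cut are written as unions of sets, then the surplus of the cut is at most the sum of the surpluses of these sets. This holds for every protocol with finitely many rounds and vanishing error, without any linearity or stabilizer assumption.

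The inequality gives exact capacities below the cut bound (Corollary~\ref{cor:examples}). A network with ten nodes and three pairs has cut bound $2$ and capacity $8/5$. A network with $\ell^2$ pairs has cut bound $1$ and capacity $(\ell+1)/(2\ell)$. Combined with known theorems on multicommodity flows, it also answers the first question. The cut bound describes the capacity region of every network with a given demand graph exactly when that graph is $K_4$, $C_5$ or a union of two stars (Theorem~\ref{thm:dichotomy}). Beyond this list, we determine the capacity region of all networks with at most five terminal nodes, and of two further classes (Theorem~\ref{thm:five}). We also characterize the linear combinations of entropies that can serve in an argument of this kind (Theorem~\ref{thm:criterion}).

The second question has a positive answer. Call an operation \emph{cut-separable} if, for each bipartition of the nodes, it has Kraus operators that are products across that bipartition. If such operations are free, then the capacity region of every network is given by the cut bound (Theorem~\ref{thm:sep} and Corollary~\ref{cor:sep}). The protocol is perfect. It loses only $O(|V|)$ qubits per pair, however often the network is used. This is a max-flow min-cut theorem for any number of pairs. Cut-separable operations are a mathematical relaxation, and the first result shows that the nodes cannot in general implement them with classical messages.

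\subsection{Related work}

Leung, Oppenheim and Winter~\cite{LOW} gave the routing and cut bounds and showed that they meet for two pairs. Cut bounds for noisy networks appear in Refs.~\cite{Pir,BAKE}, and Ref.~\cite{BAKE} compares them with routing through the $O(\log k)$ flow-cut gap. Akibue and Murao~\cite{AM} showed that two qubits cannot cross in a single use of a square network, but this obstruction disappears when the network is used twice. We know of no earlier upper bound below the cut bound on the asymptotic rates of a noiseless $k$-pair network with free classical communication.

For classical messages in undirected networks, much more is known. The capacity of the Okamura--Seymour network~\cite{OS} is $3/4$~\cite{HKL,JVY}. Routing is optimal for five terminal nodes, and more generally when no three demands are disjoint (see Refs.~\cite{LQLL,CC,ZLL}). The capacity can be smaller than the cut bound by a factor $\Omega(\sqrt{\log k})$~\cite{SqrtGap}. We follow this literature in proving a metric inequality and then appealing to flow theory. Its upper bounds do not apply here, however, because the simulation of Refs.~\cite{KLNR09,KLNR11} goes only from classical codes to quantum protocols.

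The idea of charging a gain in entanglement to the entropy lost by the measuring party is due to Linden, Popescu, Schumacher and Westmoreland~\cite{LPSW}, who used it to separate GHZ states from EPR pairs. Operations that test for an entangled state and then prepare another are standard for the larger class of PPT operations~\cite{Rains,APE,IP}. Section~\ref{sec:sep} combines such tests over all partitions of the nodes.

\section{The $k$-pair problem}

\subsubsection*{Cuts and routing.}

An instance consists of a directed graph $G=(V,E)$, possibly with parallel edges, and pairs $(s_1,t_1),\ldots,(s_k,t_k)$ with $s_i\ne t_i$. The nodes occurring in the pairs are the \emph{terminals}, and a terminal may belong to several pairs. The \emph{demand graph} is the simple undirected graph on the terminals with edges $\{s_i,t_i\}$. Edge directions play no role below, so examples are described as undirected graphs and may be oriented arbitrarily.

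A set $S\subseteq V$ \emph{cuts} an edge or a pair if it contains exactly one of its ends. Let $e(S)$ be the number of edges cut by $S$. For $r\in\mathbb R_{\ge0}^k$, let $r(S)$ be the sum of $r_i$ over the pairs cut by $S$. The surplus of $S$ is
\[
\sigma(S)=e(S)-r(S).
\]
The \emph{cut region} $\Cut$ consists of those $r$ for which all surpluses are nonnegative. The \emph{routing region} $\Rout$ consists of those $r$ for which there are undirected $s_i$--$t_i$ flows of values $r_i$ with total load at most one on each edge.

\subsubsection*{The quantum capacity region.}

A protocol with $n$ uses of the network is a finite, possibly adaptive, sequence of local operations, classical messages between arbitrary nodes, and transmissions of qubits. At most $n$ qubits pass through each edge. Registers have finite dimension and measurements have finitely many outcomes. The protocol is meant to carry $m_i$ qubits from $s_i$ to $t_i$. To define its error, let each source input halves of $m_i$ EPR pairs and keep the other halves. If $\rho$ is the resulting state and $\ket\Omega$ consists of $m_i$ EPR pairs between $s_i$ and $t_i$ for every $i$, the error is $1-\langle\Omega|\rho\ket\Omega$. The protocol is \emph{perfect} if the error is zero.

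The \emph{capacity region} $\Quant$ is the set of limits of $(m_1/n,\ldots,m_k/n)$ along sequences of protocols with $n\to\infty$ and error tending to zero. The \emph{capacity} and the \emph{cut bound} of the instance are the largest $x$ such that $(x,\ldots,x)$ lies in $\Quant$ and in $\Cut$, respectively. An instance that is solvable over some $\mathbb C^d$ in the sense of Ref.~\cite{KLNR09} has capacity at least one. It is known~\cite{LOW} that
\[
\Rout\subseteq\Quant\subseteq\Cut .
\]
The first inclusion uses only perfect protocols, namely teleportation along the paths of a flow.

For a pure state shared by the nodes, $H(S)$ denotes the von Neumann entropy, in bits, of the registers held in $S$. Thus $H(S)=H(V\setminus S)$. Standard facts about entropy can be found in Ref.~\cite{NC}.

\section{Upper bounds beyond cuts}

\subsection{The cover inequality}

This subsection proves the following restriction on achievable rates.

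\begin{theorem}\label{thm:cover}
Let $X\subseteq V$. Let $T_1,\ldots,T_q$ be sets with union $V$, each contained in $X$ or in $V\setminus X$. Then every $r\in\Quant$ satisfies
\[
\sigma(X)\le\sigma(T_1)+\cdots+\sigma(T_q).
\]
\end{theorem}

The proof follows the potential
\[
\Theta=H(T_1)+\cdots+H(T_q)-H(X)
\]
through the protocol, so we first examine a single step. An \emph{announcement by $w$} is a measurement at the node $w$ with one Kraus operator per outcome, whose outcome is told to all nodes. It takes pure states to pure states. A local isometry is an announcement with one outcome. For a given pure state and announcement, let $p_a$ be the probability of the outcome $a$, and let $H_a$ denote entropy after that outcome. The \emph{loss} of $S$ is
\[
\chi(S)=H(S)-\sum_a p_aH_a(S).
\]

\begin{proposition}\label{prop:loss}
For an announcement by $w$ on a pure state, $\chi(S)=\chi(V\setminus S)\ge0$ for every $S$. Moreover, $\chi(S)\le\chi(S')$ whenever $S\subseteq S'\subseteq V\setminus\{w\}$.
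\end{proposition}

\begin{proof}
The equality holds because all the states involved are pure. If $w\notin S$, the measurement does not change the average state of $S$, so $\rho_S=\sum_ap_a\rho_S^a$. Hence $\chi(S)$ is the mutual information between the outcome and $S$ in the state $\sum_ap_a\ket a\langle a|\otimes\rho^a_{V\setminus\{w\}}$. Mutual information is nonnegative, and by strong subadditivity it does not decrease when $S$ is enlarged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Consider an announcement by $w$, and choose $j$ with $w\in T_j$. Let $Y$ be whichever of $X$ and $V\setminus X$ does not contain $w$. Then $Y\subseteq V\setminus T_j\subseteq V\setminus\{w\}$, so Proposition~\ref{prop:loss} gives
\[
\chi(X)=\chi(Y)\le\chi(V\setminus T_j)=\chi(T_j)\le\chi(T_1)+\cdots+\chi(T_q).
\]
Thus no announcement increases the expected value of $\Theta$.

Now take a protocol with $n$ uses and error $\varepsilon$, run on halves of EPR pairs that the sources prepare locally. We rewrite it without changing its average output. Start with $n$ EPR pairs on every edge, and replace each transmission by teleportation. Write each local operation in Kraus form, and let the node announce which Kraus operator occurred. Later steps ignore any information that they did not have originally. Finally, measure every register other than those of $\ket\Omega$ in some basis, and announce the results.

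The protocol is now a finite adaptive sequence of announcements. It starts in a pure state with $H(S)=n\,e(S)$. For each transcript $\tau$ it ends in a pure state $\ket{\psi_\tau}$ of $2\mu$ qubits, where $\mu=\sum_im_i$. The trace distance $\delta_\tau=(1-|\langle\Omega\ket{\psi_\tau}|^2)^{1/2}$ has expectation at most $\sqrt\varepsilon$ by concavity. In $\ket\Omega$ the entropy of $S$ is $m(S)$, the sum of $m_i$ over the pairs cut by $S$. The Fannes--Audenaert inequality~\cite{Aud} bounds the entropy difference of two states at trace distance $\delta$ in dimension $d$ by $\delta\log_2d+1$. Therefore
\[
\bigl|\mathbb E_\tau H_\tau(S)-m(S)\bigr|\le2\mu\sqrt\varepsilon+1
\]
for every $S$. Since the initial value of $\Theta$ is at least its expected final value,
\[
n\Bigl(\sum_je(T_j)-e(X)\Bigr)\ge\sum_jm(T_j)-m(X)-(q+1)(2\mu\sqrt\varepsilon+1).
\]
Dividing by $n$ and passing to the limit proves the theorem.
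\end{proof}

We apply the theorem to the following instances.

The instance $W$ has a ring of eight nodes $a_1,b_1,a_2,b_2,a_3,b_3,a_4,b_4$, in this cyclic order. Two further nodes $u$ and $v$ are each joined by a \emph{spoke} to every $b_j$. The three pairs are $(a_1,a_3)$, $(a_2,a_4)$ and $(u,v)$.

For $\ell\ge2$, the instance $B_\ell$ has the complete bipartite graph $K_{\ell,\ell+1}$ as its network. Any two nodes on the same side form a pair, so there are $\ell^2$ pairs. The instance $B_2$ is the example of Okamura and Seymour~\cite{OS}, and is worked out in Appendix~A.

\begin{corollary}\label{cor:examples}
The instance $W$ has cut bound $2$ and capacity $8/5$. The instance $B_\ell$ has cut bound $1$ and capacity $(\ell+1)/(2\ell)$.
\end{corollary}

\begin{proof}
For $W$, we first check that $(2,2,2)\in\Cut$. A set that cuts one of the first two pairs cuts at least two ring edges. A set that cuts $(u,v)$ cuts four spokes. This settles all cases except that of a set cutting the first two pairs but not the third. After complementing, such a set avoids $u$ and $v$ and contains exactly two of the $a_j$. If it contains some $b_j$, it cuts two spokes as well as two ring edges. Otherwise it cuts four ring edges. Since $a_1$ has degree two, the cut bound is exactly $2$.

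Apply Theorem~\ref{thm:cover} to $X=\{u,v\}$, with the sets $\{u\}$, $\{v\}$ and the four sets $\{a_j,b_j,a_{j+1}\}$, where $a_5=a_1$. This gives $8\le2(4-r_3)+4(4-r_1-r_2)$, that is,
\[
2r_1+2r_2+r_3\le8 .
\]
So the capacity is at most $8/5$. To attain it, route $2/5$ along each of the four paths $u,b_j,v$. For each of the other two pairs, route $1/5$ along each half of the ring, and spread $6/5$ evenly over the eight paths of length four through $u$ or $v$. Every ring edge and every spoke then has load $2/5+3/5=1$.

For $B_\ell$, let $S$ contain $x$ nodes of the smaller side and $y$ nodes of the larger side. When all rates are one,
\begin{align*}
\sigma(S)&=x(\ell+1-y)+y(\ell-x)-x(\ell-x)-y(\ell+1-y)\\
&=(x-y)(x-y+1).
\end{align*}
This is nonnegative, and it vanishes at $(x,y)=(0,1)$. Hence the cut bound is $1$. Apply Theorem~\ref{thm:cover} with $X$ one side of the graph and the $T_j$ all the singletons. This gives $|E|\le2|E|-2\sum_ir_i$, so the capacity is at most $|E|/(2\ell^2)=(\ell+1)/(2\ell)$. Spreading each pair evenly over its paths of length two loads all edges equally, and so attains this value.
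\end{proof}

In $W$, when the first two pairs run at rate $2$, the cuts leave room for rate $2$ on the third pair. The proof shows that its rate must in fact be zero.

\subsection{Capacity regions}

The two smallest examples turn out to account for every demand graph on which the cut bound can fail.

\begin{theorem}\label{thm:dichotomy}
Let $\Gamma$ be a simple graph without isolated vertices. Then $\Quant=\Cut$ for all instances with demand graph $\Gamma$ if and only if $\Gamma$ is $K_4$, $C_5$ or a union of at most two stars.
\end{theorem}

\begin{proof}
We use the theorem of Papernov~\cite{Pap} (see Chapters 70--72 of Ref.~\cite{Sch}). It states that the listed graphs are exactly those containing neither three disjoint edges nor a triangle together with an edge disjoint from it, and that $\Rout=\Cut$ whenever the demand graph is one of them. This gives one direction.

If $\Gamma$ is not listed, it contains the demand graph of $W$ or of $B_2$. Build that network on the corresponding terminals, leave the other terminals isolated, and give all the additional pairs rate zero. The isolated nodes have surplus zero and can be added to the cover as singletons. The proof of Corollary~\ref{cor:examples} then gives a point of $\Cut\setminus\Quant$.
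\end{proof}

For several larger classes, the cover inequality supplies all the constraints that the cuts miss.

\begin{theorem}\label{thm:five}
The equality $\Quant=\Rout$ holds for every instance of any of the following kinds:
\begin{enumerate}
\item[(i)] there are at most five terminal nodes;
\item[(ii)] the demand graph is the union of a triangle and a star;
\item[(iii)] the network is embedded in the plane, and there are three faces such that each pair has both ends on the boundary of one of them.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\operatorname{dist}$ be the path metric of $K_{2,3}$. Karzanov proved that, in each of these cases, a point $r\in\Cut$ belongs to $\Rout$ provided that
\begin{equation}\label{eq:metric}
\sum_ir_i\operatorname{dist}(f(s_i),f(t_i))\le\sum_{(x,y)\in E}\operatorname{dist}(f(x),f(y))
\end{equation}
for every map $f$ from $V$ to the vertices of $K_{2,3}$. See Ref.~\cite{Kar87} and Chapter~72 of Ref.~\cite{Sch} for (i) and (ii), and Ref.~\cite{Kar94} for (iii).

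Let $r\in\Quant$ and fix $f$. Let $T_1,\ldots,T_5$ be the preimages of the five vertices, and let $X$ be the preimage of the side of size two. For any nodes $x$ and $y$, the distance between $f(x)$ and $f(y)$ is the number of sets $T_j$ that cut $(x,y)$, reduced by one if $X$ cuts $(x,y)$. The right side of \eqref{eq:metric} minus its left side is therefore $\sum_j\sigma(T_j)-\sigma(X)$. This is nonnegative by Theorem~\ref{thm:cover}.
\end{proof}

The number five in (i) is best possible. Zhang, Li and Li~\cite{ZLL} give an undirected network with three pairs and six terminals on which a classical code beats routing. Unrolling that code in time and applying the simulation of Refs.~\cite{KLNR09,KLNR11} gives a point of $\Quant\setminus\Rout$.

\subsection{All entropy potentials}

The argument for Theorem~\ref{thm:cover} works with other potentials, and these can be described completely. For a node $w$, let $S^w$ be whichever of $S$ and $V\setminus S$ avoids $w$. An \emph{access structure for $w$} is a family of nonempty subsets of $V\setminus\{w\}$ that is closed under taking supersets within $V\setminus\{w\}$.

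\begin{theorem}\label{thm:criterion}
Let $c_S$, for $S\subseteq V$, be real numbers. The expected value of $\sum_Sc_SH(S)$ is nonincreasing under all announcements on all pure states if and only if
\[
\sum_{S:\ S^w\in\UU}c_S\ge0
\]
for every node $w$ and every access structure $\UU$ for $w$. In that case $\sum_Sc_S\sigma(S)\ge0$ for all $r\in\Quant$.
\end{theorem}

\begin{proof}
Given an announcement by $w$ and $t\ge0$, let $\UU_t$ be the family of subsets of $V\setminus\{w\}$ with loss greater than $t$. By Proposition~\ref{prop:loss} it is an access structure. The expected decrease of the potential is
\[
\sum_Sc_S\chi(S^w)=\int_0^\infty\sum_{S:\ S^w\in\UU_t}c_S\,dt ,
\]
so the condition is sufficient. The inequality for $\Quant$ then follows as in the proof of Theorem~\ref{thm:cover}, with $\sum_S|c_S|$ in place of $q+1$.

For necessity we use secret sharing~\cite{ISN}. Fix $w$ and $\UU$, and let $a$ be a uniform bit. Independently for each set in $\UU$, give its members uniformly random bits with sum $a$ modulo two. A set in $\UU$ can recover $a$. Any other subset of $V\setminus\{w\}$ contains no member of $\UU$, and learns nothing about $a$. Purify this distribution by giving $w$ a copy of all the bits, and let $w$ announce $a$. Then $\chi(S)$ is one if $S^w\in\UU$ and zero otherwise, which gives the condition.
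\end{proof}

\section{Perfect protocols at the cut bound}\label{sec:sep}

We now enlarge the set of free operations. Consider a channel whose input and output registers are distributed among the nodes. It is cut-separable if, for every $S\subseteq V$, it has a Kraus representation by operators $A\otimes B$, with $A$ acting on the registers in $S$ and $B$ on the others. The representation may depend on $S$. Equivalently, the Choi operator of the channel is separable across every cut. Local operations with classical communication are cut-separable, and cut-separable channels are PPT operations.

\begin{theorem}\label{thm:sep}
Let $N=|V|\ge2$, and let $n,m_1,\ldots,m_k$ be nonnegative integers such that
\[
n\,e(S)\ge m(S)+6N\qquad\text{for all }\emptyset\ne S\subsetneq V .
\]
Then some cut-separable channel maps $n$ EPR pairs on each edge exactly to $m_i$ EPR pairs between $s_i$ and $t_i$, for all $i$ simultaneously.
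\end{theorem}

A channel that simply replaces the given EPR pairs by the desired ones would create entanglement from a separable input. We shall hide this effect by making the channel prepare some of the desired pairs, with small probability, when it finds that edges are damaged. This requires some notation.

Call the edges and the pairs \emph{links}. Each link has a register at both ends. These are input registers of dimension $2^n$ for an edge, and output registers of dimension $2^{m_i}$ for the $i$th pair. For a set $L$ of links, let $d_L$ be the product of these dimensions, with one factor per link. On the registers of $L$, let $I_L$ be the identity, let $\Phi_L$ be the projector onto the product of the standard maximally entangled states, and put $\Pb_L=I_L-\Phi_L$. For $L=\emptyset$ we have $d_L=I_L=\Phi_L=1$ and $\Pb_L=0$. Tensor product signs between operators on disjoint sets of links are omitted.

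Suppose that $S$ cuts every link of $L$. By the criterion for isotropic states~\cite{HH},
\begin{equation}\label{eq:iso}
x\Phi_L+y\Pb_L\ \text{ is separable across $S$ if }\ 0\le x\le(d_L+1)y .
\end{equation}
In particular, $\Phi_L+I_L/d_L$ is separable. So is $x\Phi_L+y\Pb_L$ whenever $0\le x\le3y$, since for $d_L=1$ it is a nonnegative scalar.

\begin{lemma}\label{lem:sep}
Fix $S\subseteq V$. Let $F$ and $F'$ be disjoint sets of edges, and let $K'$ be a set of pairs. Assume that $S$ cuts every link of $F'\cup K'$. Then the following operators are separable across $S$:
\begin{enumerate}
\item[(a)] $\Pb_F$;
\item[(b)] $\Pb_F\Phi_{F'\cup K'}+(2/d_{F'\cup K'})\,\Pb_{F\cup F'}I_{K'}$;
\item[(c)] $\Phi_{F'\cup K'}+(2/d_{F'\cup K'})\,\Pb_{F'}I_{K'}$, provided that $d_{F'}\ge\max(2,d_{K'})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $F$ into the set $F_1$ of edges cut by $S$ and the rest $F_0$. Both $\Phi_{F_0}$ and $\Pb_{F_0}$ are sums of products of projectors on the two sides, and so are separable. Part (a) follows from \eqref{eq:iso} and the identity $\Pb_F=\Pb_{F_0}I_{F_1}+\Phi_{F_0}\Pb_{F_1}$.

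For (b), put $L=F'\cup K'$. The operator equals
\[
\Pb_F\bigl(\Phi_L+I_L/d_L\bigr)+\bigl(2\Pb_{F\cup F'}-\Pb_FI_{F'}\bigr)I_{K'}/d_L .
\]
The first term is separable. So is the second, because
\begin{align*}
2\Pb_{F\cup F'}-\Pb_FI_{F'}={}&\Pb_{F_0}I_{F_1\cup F'}
+2\Phi_{F_0}\bigl(\Phi_{F_1}+\tfrac13\Pb_{F_1}\bigr)\Pb_{F'}\\
&+\Phi_{F_0}\Pb_{F_1}\bigl(\Phi_{F'}+\tfrac13\Pb_{F'}\bigr).
\end{align*}

For (c), write $D=d_{F'}$ and $d=d_{K'}$. Give each side of the cut the vector $\sum_{j=1}^d\ket j\ket j\in\mathbb C^D\otimes\mathbb C^d$, and let $\ket\xi$ be the product of these two vectors. The values of $\langle\xi|\cdot\ket\xi$ on the four projectors
\[
\Phi_{F'}\Phi_{K'},\qquad\Phi_{F'}\Pb_{K'},\qquad\Pb_{F'}\Phi_{K'},\qquad\Pb_{F'}\Pb_{K'}
\]
are $d/D$, $0$, $1-d/D$ and $d^2-1$, respectively. Average $(D/d)\ket\xi\langle\xi|$ over independent Haar-random unitaries of the form $U\otimes\overline U$ on $F'$ and on $K'$. This preserves separability and the four values, and produces a linear combination of the four projectors. The result is therefore
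\[
\Phi_{F'}\Phi_{K'}+\Pb_{F'}\bigl(\alpha\Phi_{K'}+\beta\Pb_{K'}\bigr),
\qquad\alpha=\frac{D/d-1}{D^2-1},\quad\beta=\frac{D/d}{D^2-1}.
\]
Put $\gamma=2/(Dd)$. We have $0\le\alpha\le\beta\le2\gamma/3$, since $D\ge\max(2,d)$. The operator in (c) is obtained by adding $\Pb_{F'}\bigl((\gamma-\alpha)\Phi_{K'}+(\gamma-\beta)\Pb_{K'}\bigr)$. This term is separable, because $0\le\gamma-\alpha\le\gamma\le3(\gamma-\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
For a partition $\PP$ of $V$, let $F(\PP)$ and $K(\PP)$ be the sets of edges and of pairs whose ends lie in different parts. Call $\PP$ \emph{proper} if it has at least two parts. Put
\[
w_\PP=N^{2(|\PP|-1)},\qquad p_\PP=w_\PP\,d_{K(\PP)}/d_{F(\PP)} .
\]
A link between different parts is cut by exactly two of the parts. Hence, for proper $\PP$,
\[
\log_2\bigl(d_{F(\PP)}/d_{K(\PP)}\bigr)=\frac12\sum_{S\in\PP}\bigl(n\,e(S)-m(S)\bigr)\ge3N|\PP| .
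\]
There are at most $j^N\le2^{jN}$ partitions with $j$ parts, and $N^2\le2^{2N-2}$. The sum $p$ of $p_\PP$ over all proper partitions is thus at most $\sum_{j\ge2}4^{-j}<1$. The following procedure therefore defines a channel.

\medskip
\noindent\textbf{Procedure} \textsc{Rewire}
\begin{enumerate}
\item On every edge $e$, perform the measurement $\{\Phi_e,\Pb_e\}$. Let $Z$ be the set of edges with outcome $\Pb_e$.
\item If $Z=\emptyset$, output the desired EPR pairs and stop.
\item Otherwise, select each proper partition $\PP$ with probability $p_\PP$, and select none with probability $1-p$.
\item If $\PP$ is selected and $Z\subseteq F(\PP)$, output the maximally mixed state on $K(\PP)$ and the desired EPR pairs on all other pairs. In every remaining case, output the maximally mixed state on all pairs.
\end{enumerate}

On the intended input the procedure always stops at Step~2. It remains to prove that it is cut-separable.

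For the partition with one part, let $J_\PP$ be the projector $\Phi$ on all links. For a proper partition, write $F=F(\PP)$ and $K=K(\PP)$, let $L$ be the set of all other links, and put
\[
J_\PP=\Pb_FI_K\Phi_L/d_{F\cup K}.
\]
All the measurement operators are real and symmetric. The Choi operator of the procedure is consequently
\[
J=\sum_\PP w_\PP J_\PP+M\otimes\pi ,
\]
where the sum runs over all partitions, $\pi$ is the maximally mixed output state, and
\[
M=(1-p)\Pb_E+\sum_{\PP\text{ proper}}p_\PP\,\Pb_{E\setminus F(\PP)}I_{F(\PP)} .
\]

Fix a nonempty set $S\ne V$. By Lemma~\ref{lem:sep}(a), $M\otimes\pi$ is separable across $S$. For a partition $\PP$, let $\PP^S$ be obtained by splitting each part into its nonempty intersections with $S$ and $V\setminus S$.

If $\PP^S=\PP$, then $S$ cuts no link that carries a factor $\Phi$ in $J_\PP$. So $J_\PP$ is separable, again by Lemma~\ref{lem:sep}(a).

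If $\PP^S\ne\PP$, let $F'=F(\PP^S)\setminus F(\PP)$ and $K'=K(\PP^S)\setminus K(\PP)$. All these links are cut by $S$. Remove from $J_\PP+2J_{\PP^S}$ the common factor $I_{K(\PP)}$ and the common factors $\Phi$ on the links inside the parts of $\PP^S$. These factors are separable. Up to a positive scalar, what remains is the operator in Lemma~\ref{lem:sep}(b) if $\PP$ is proper, and the operator in Lemma~\ref{lem:sep}(c) if it is not. In the latter case $d_{F'}=2^{n\,e(S)}$ and $d_{K'}=2^{m(S)}$, so the proviso of (c) holds. Hence $J_\PP+2J_{\PP^S}$ is separable.

Finally, we check that $J$ contains enough of each $J_{\PP^S}$. Fix a partition $\PP'$ with $(\PP')^S=\PP'$. Every $\PP\ne\PP'$ with $\PP^S=\PP'$ arises by merging $j\ge1$ disjoint couples of parts of $\PP'$, each couple having one part on either side of $S$. There are at most $N^2/4$ such couples. Therefore
\[
\sum_{\PP\ne\PP',\ \PP^S=\PP'}2w_\PP\le2w_{\PP'}\sum_{j\ge1}(N^2/4)^jN^{-2j}=\tfrac23\,w_{\PP'} .
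\]
It follows that $\sum_\PP w_\PP J_\PP$ is a nonnegative combination of the separable operators found above. As $S$ was arbitrary, the channel is cut-separable.
\end{proof}

\begin{corollary}\label{cor:sep}
If all cut-separable channels are free, the capacity region of every $k$-pair instance is $\Cut$. Every point of $\Cut$ is a limit of rates of perfect protocols.
\end{corollary}

\begin{proof}
Let $r\in\Cut$. A pair with ends in different components has rate zero, so we may treat the components separately and assume that the network is connected. For $n\ge6N$, put $m_i=\max(0,\lfloor nr_i\rfloor-6N)$. If $S$ cuts a pair with $m_i>0$, then $m(S)+6N\le n\,r(S)\le n\,e(S)$. For any other nonempty $S\ne V$, we have $m(S)=0$ and $n\,e(S)\ge6N$. So the nodes can distribute $n$ EPR pairs along each edge, apply Theorem~\ref{thm:sep}, and teleport their messages.

Conversely, free operations do not increase the Schmidt number across $S$, and each qubit sent across the cut at most doubles it. The final state thus has Schmidt number at most $2^{n\,e(S)}$, and its overlap with $\ket\Omega$ is at most $2^{n\,e(S)-m(S)}$. Vanishing error forces $\sigma(S)\ge0$.
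\end{proof}

In particular, no quantity that is monotone under the separable operations of a fixed bipartition, and no nonnegative sum of such quantities, could have proved Corollary~\ref{cor:examples}.

\section{Concluding remarks}

Free classical communication guarantees the cut bound for exactly the same demand graphs as routing does. Operations that are separable across every cut guarantee it for all demand graphs. The proof of the separation uses the fact that each classical message is produced by a single node.

Three questions remain open. First, the largest ratio between the cut bound and the capacity obtained here approaches two. The known upper bound on this ratio is $O(\log k)$, and we do not know whether it is unbounded, as it is for classical codes~\cite{SqrtGap}. Second, among demand graphs without three disjoint edges, two disjoint triangles form the only case in which our results do not establish $\Quant=\Rout$. Third, we have not determined the capacity region for operations whose Kraus operators are products over all the nodes at once. These lie between the two classes studied here.

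\appendix

\section{Example for the cover inequality}

We follow the potential through an optimal protocol for $B_2$. The two sides are $\{u,v\}$ and $\{a,b,c\}$, and the pairs are $(u,v)$, $(a,b)$, $(b,c)$ and $(c,a)$. The potential is
\[
\Theta=H(a)+H(b)+H(c)+\bigl[H(u)+H(v)-H(\{u,v\})\bigr].
\]
The bracket is the mutual information between $u$ and $v$. An announcement by $u$ or $v$ cannot increase it on average. An announcement by $a$ can, but only by as much as it lowers $H(a)$, and similarly for $b$ and $c$.

An EPR pair along an edge contributes $1$ to $\Theta$, and an EPR pair between two nodes on the same side contributes $2$. Eight uses of the network give $\Theta=48$. Delivering $m$ qubits for each of the four pairs requires $\Theta=8m$ at the end, so a perfect protocol has $m\le6$. The cuts alone would allow $m=8$.

To reach $m=6$, each of $a$, $b$ and $c$ performs two entanglement swaps between $u$ and $v$. Each swap lowers the entropy of the measuring node by two and raises the bracket by two. The nodes $u$ and $v$ now share six EPR pairs, and six remain on every edge. Next, $u$ performs three swaps for each of $(a,b)$, $(b,c)$ and $(c,a)$, and $v$ does the same. A swap at $u$ lowers both $H(u)$ and $H(\{u,v\})$ by two, and likewise at $v$. Thus $\Theta$ equals $48$ throughout. At the end every pair shares six EPR pairs, which it uses to teleport six qubits.

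\end{document}
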